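# Gini Regression on Arbitrary Designs of Small Leverage: Normality and Efficiency under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares is asymptotically normal in every contrast as soon as the largest leverage $h$ of the design tends to zero. We prove that Gini (Wilcoxon rank) regression needs only a logarithmic strengthening of this condition. The errors are independent with a common positive symmetric density satisfying a mild regularity condition, and they need have no moments. If $h(\log n)^{64}\to0$, every contrast is asymptotically normal with its classical variance. Nothing else is required of the design, so the number of predictors can be as large as $n/(\log n)^{65}$. For errors of finite variance, the Hodges–Lehmann efficiency bound $0.864$ therefore holds on all such designs. The result follows from a finite-sample linear representation, which also covers smooth, strictly increasing, skew-symmetric rank scores and yields confidence intervals and variable selection after screening. An example shows that $h\to0$ alone is not sufficient.

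**Keywords** Gini regression; rank estimator; leverage; asymptotic relative efficiency; variable screening

**2000 MR Subject Classification** 62J05; 62G20; 62G35

## 1 Introduction

Ultrahigh dimensional data are commonly analysed in two stages. A screening rule discards most of the predictors, and a joint model is fitted to the rest. The second problem is still large, since screening rules retain almost as many predictors as there are observations [3]. Moreover, the analyst has little control over the design formed by the retained predictors.

Zhang, Liu, Zhang and Wang [19] proposed screening by the Gini correlation, which pairs the values of one variable with the ranks of another. They motivate it through Gini regression, and by its efficiency under both normal and heavy-tailed errors. For a fixed number $p$ of predictors such efficiency is well understood. The estimator minimizing the Gini mean difference of the residuals is asymptotically normal [5, 8, 9], and its efficiency relative to least squares is at least $108/125=0.864$ [6]. It is natural to ask whether this remains true for models of nearly the size that screening produces.

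For least squares the answer is complete. Let $h$ be the largest leverage, so that $h\ge p/n$. Huber [7] showed that, for non-normal errors of finite variance, all contrasts are asymptotically normal if and only if $h\to0$. For robust M-estimators with smooth loss he needed $hp^2\to0$. Yohai and Maronna [18] weakened this to $hp^{3/2}\to0$. Portnoy [15] reached $(p\log n)^{3/2}/n\to0$ under further design conditions. Mammen [12] obtained an expansion, with a bias term, under $hn^{1/3}(\log n)^{2/3}\to0$. For rank regression, Tu, Wu, Zhang and Zhou [17] recently gave a representation with a remainder of order $(p\log n)^{3/2}/n$. All these results require $p$ to be polynomially smaller than $n$.

When $p$ is proportional to $n$, the classical variance formulas for M-estimators fail [2]. In that regime Lei, Bickel and El Karoui [11] proved coordinatewise normality for smooth strongly convex losses and light-tailed errors, under conditions on the design which they verify for certain random matrices. The Gini loss is neither smooth nor strongly convex.

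In this paper we prove that, for regular symmetric errors, the classical limit theorem for Gini regression holds on every design with

$$h(\log n)^{64}\to0.$$

We have not optimized the exponent, but we show that the condition cannot be replaced by $h\to0$. To our knowledge, this is the first limit theorem for a rank estimator in growing dimension that comes within logarithms of Huber's condition. Symmetry removes a bias which, for M-estimators, is known to matter when $p$ is large [7, 12]. We make no claim for skewed errors.

The proof avoids higher-order stochastic expansions. As in [11], the fit is treated as a function of the noise and studied through Gaussian inequalities. The main difficulty is that the fit moves each residual past a great many others. We show that the residuals nevertheless behave like independent points, almost down to the distance between neighbours.

Section 2 defines the estimator and states the main theorem. Section 3 applies it after screening. Section 4 gives examples, and Section 5 contains the proofs.

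## 2 Gini Regression

### 2.1 Gini Covariance and Rank Dispersion

Consider the linear model

$$Y=\alpha\mathbf 1+X\beta+\varepsilon,\tag{2.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p\ge1$ with centered columns. Random designs independent of $\varepsilon$ are covered by conditioning. Put

$$P=X(X^TX)^{-1}X^T,\qquad h=\max_iP_{ii}.$$

For an increasing score function $\varphi$ on $[0,1]$, Jaeckel's estimator [8] is any

$$\widehat\beta\in\arg\min_{\beta'}D(Y-X\beta'),\qquad D(r)=\sum_{i=1}^n\varphi\Big(\frac i{n+1}\Big)r_{(i)},\tag{2.2}$$

where $r_{(1)}\le\dots\le r_{(n)}$. By the rearrangement inequality, $D$ is a maximum of linear functions and hence convex.

The *Gini score* $\varphi(u)=u-1/2$ gives

$$D(r)=\frac1{2(n+1)}\sum_{i<j}|r_i-r_j|.$$

Its estimating equations set to zero the sample covariance between each predictor and the ranks of the residuals. Each of the two Gini covariances defines a regression method [13]. We study this one, in which the residuals are ranked.

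### 2.2 Theoretical Properties

We use the following conditions.

**C1.** The errors are independent with a common distribution function $F$, whose density $f$ is even and positive on $\mathbb R$.

**C2.** The density $f$ is locally absolutely continuous and, for some constant $A_0$,

$$\frac{|f'(x)|}{f(x)}\le A_0\log\frac e{1-F(|x|)}\quad\text{a.e.}$$

**C3.** The score satisfies $\varphi(1-u)=-\varphi(u)$, and $\varphi'$ is positive and Lipschitz on $[0,1]$.

Conditions C1–C2 hold for the normal, logistic, Laplace, Student and Cauchy laws, and for the normal law with Cauchy contamination. Define

$$\gamma=E\{\varphi'(F(\varepsilon_1))f(\varepsilon_1)\},\qquad \tau^2=\gamma^{-2}\int_0^1\varphi^2.$$

For a nonzero contrast $\lambda\in\mathbb R^p$, put

$$\kappa_\lambda=\{\lambda^T(X^TX)^{-1}\lambda\}^{1/2},\qquad a=X(X^TX)^{-1}\lambda/\kappa_\lambda.$$

Then $a$ is a unit vector.

**Theorem 2.1.** *Under C1–C3 there are constants $c,C>0$, depending only on $f$ and $\varphi$, with the following property. Let $q\ge(\log n)^4$ and $q^2h^{1/8}\le c$. For each $\lambda\ne0$, with probability at least $1-e^{-q/2}$, every minimizer in (2.2) satisfies*

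$$\Big|\frac{\lambda^T(\widehat\beta-\beta)}{\kappa_\lambda}-\frac1\gamma\sum_{i=1}^na_i\varphi(F(\varepsilon_i))\Big|\le Cq^2h^{1/8}.\tag{2.3}$$

The dimension enters only through $h$. From now on, $\widehat\beta$ is any measurable choice of minimizer.

**Corollary 2.2.** *Under C1–C3, for every design,*

$$\sup_{\lambda\ne0}\sup_x\Big|\Pr\Big(\frac{\lambda^T(\widehat\beta-\beta)}{\tau\kappa_\lambda}\le x\Big)-\Phi(x)\Big|\le Ch^{1/8}(\log n)^8.$$

*Suppose also that $h(\log n)^{64}\to0$ and that the errors have variance $\sigma^2<\infty$. Then, for every sequence of contrasts, the efficiency of Gini regression relative to least squares, defined by the variances of the limit laws, is*

$$12\sigma^2\Big(\int f^2\Big)^2\ge\frac{108}{125}.$$

## 3 Inference and Selection after Screening

In this section $\varphi$ is the Gini score. Write $K_s(x)=s^{-1}(1-|x|/s)_+$ and $\kappa_j=\kappa_{e_j}$, and fix $\eta>0$.

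**Step 1.** Screen on an independent pilot sample, for instance by the method of [19], and retain $p$ predictors.

**Step 2.** On the main sample, compute $\widehat\beta$, its residuals $\widehat r$, and

$$\widehat\tau=\Big\{\frac{\sqrt{12}}{n^2}\sum_{i,j}K_t(\widehat r_i-\widehat r_j)\Big\}^{-1},\qquad t=h^{1/8}.$$

**Step 3.** Select $\widehat{\mathcal A}=\{j:|\widehat\beta_j|>(1+\eta)\widehat\tau\kappa_j\sqrt{2\log p}\}$.

We condition on the retained design and suppose that Step 1 has kept all active predictors, so that (2.1) holds. Let $\mathcal A=\{j:\beta_j\ne0\}$.

**Theorem 3.1.** *Assume C1–C2 and $h(\log n)^{64}\to0$. Then $\lambda^T(\widehat\beta-\beta)/(\widehat\tau\kappa_\lambda)$ converges in law to $N(0,1)$ for every sequence of contrasts. If also $p\to\infty$ and*

$$|\beta_j|\ge(1+2\eta)\tau\kappa_j\big(\sqrt{2\log p}+\sqrt{2\log|\mathcal A|}\big)\quad\text{for all }j\in\mathcal A,$$

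*then $\Pr(\widehat{\mathcal A}=\mathcal A)\to1$.*

This is the usual sufficient signal strength for thresholded least squares under normal errors, with $\tau$ in place of $\sigma$. Here it holds even for Cauchy errors.

## 4 Examples

**Example 1 (designs).** The leverage condition holds for every one-way layout, however unbalanced, with at least $(\log n)^{65}$ observations per group. It holds with probability tending to one for Gaussian predictors with any nonsingular covariance matrix and $p\le n/(\log n)^{65}$, since then $h=O_P((p+\log n)/n)$.

**Example 2 (nearly normal scores).** Let $I=\Phi'\circ\Phi^{-1}$, and define $\varphi$ by $\varphi(1/2)=0$ and $\varphi'=\min(1/I,T)$ for a fixed $T>0$. Then C3 holds and $\int\varphi^2\le1$. With $J=f\circ F^{-1}$ we have

$$\gamma=\int_0^1\varphi'J,\qquad \int_0^1I/J=\int_0^1\Phi^{-1}F^{-1}\le\sigma.$$

The Cauchy–Schwarz inequality, in the spirit of [4], gives

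$$\frac{\sigma^2}{\tau^2}\ge\Big(\int_0^1\min(1,TI)^{1/2}\Big)^4.$$

The right side does not depend on $f$ and tends to $1$ as $T\to\infty$. Thus, under the assumptions of Corollary 2.2, a fixed score comes arbitrarily close to the Chernoff–Savage bound [1] of efficiency at least one.

**Example 3 (a logarithm is needed).** Take a one-way layout with $N^{2N}$ groups of size $N$, where $N\to\infty$. Then $h\sim2\log\log n/\log n$. Let

$$f(x)=\frac1{2(e+|x|)\log^2(e+|x|)},$$

which satisfies C1–C2.

**Proposition 4.1.** *In Example 3, for any measurable choice of the Gini estimator, there are contrasts such that*

$$\Pr\big(|\lambda^T(\widehat\beta-\beta)|/\kappa_\lambda\ge\sqrt n\big)\ge1/2-o(1).$$

## 5 Proof of Theorems

Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $f$ and $\varphi$. Unmarked norms are Euclidean or operator norms. Let $\mathcal L$ be the column space of $X$. Then

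$$P\mathbf 1=0,\qquad h\ge1/n,\qquad \|w\|_\infty\le\sqrt h\,\|w\|\quad(w\in\mathcal L).$$

Until Theorem 2.1 is proved, its hypotheses are in force. Put $\theta=q^{3/2}h^{1/8}$, and let $b$ be the integer power of $2$ with

$$h^{-1/4}\le nb<2h^{-1/4}.$$

By taking $c$ small, we may assume that $\theta$ is small and $n$ is large.

We use the matrix Bernstein inequality [16, Theorem 1.6] in the following form. Let $S_i$ be independent centered $d_1\times d_2$ matrices with $\|S_i\|\le R$, and suppose that $\sum ES_iS_i^T$ and $\sum ES_i^TS_i$ have norm at most $\varsigma^2$. Then $\|\sum S_i\|\lesssim\varsigma\sqrt q+Rq$ with probability at least $1-(d_1+d_2)e^{-q}$.

### 5.1 Two Probabilistic Lemmas

The first lemma is the Maurey–Pisier argument [14] with an exceptional set.

**Lemma 5.1.** *Let $G$ be a standard Gaussian vector and let $g$ be $B$-Lipschitz. If $\Pr(\|\nabla g(G)\|>m)\le\nu$, then*

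$$\Pr\big(|g(G)-Eg(G)|>4m\sqrt q\big)\le2e^{-q}+2B\nu/m.$$

*Proof.* Let $G'$ be an independent copy of $G$, and put $G_t=G\sin t+G'\cos t$. For each $t$, the vectors $G_t$ and $\dot G_t$ are independent standard Gaussians. Almost surely,

$$g(G)-g(G')=\int_0^{\pi/2}\langle\nabla g(G_t),\dot G_t\rangle\,dt=S_1+S_2,$$

where $S_1$ is the integral over those $t$ with $\|\nabla g(G_t)\|\le m$.

Jensen's inequality gives $Ee^{xS_1}\le e^{\pi^2m^2x^2/8}$. Also $E|S_2|\le2B\nu$. Both bounds remain true for the conditional expectations given $G$, whose sum is $g(G)-Eg(G)$. Apply Chernoff's bound to the first at level $3m\sqrt q$, and Markov's inequality to the second at level $m$. □

The next lemma is the central step. Let $\mathbb T=\mathbb R/2\mathbb Z$, and let $k_s$ be the $2$-periodization of $K_s$. For $Z\in\mathbb T^n$ define

$$d_s(x)=\frac1n\sum_jk_s(x-Z_j),\qquad M_s=\Big(\frac{k_s(Z_i-Z_j)}n\Big)_{i,j}.$$

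**Lemma 5.2.** *Let $\Theta$ be uniform on $\mathbb T^n$, and let $y_1,\dots,y_n:\mathbb T^n\to\mathbb R$ be $B$-Lipschitz. Suppose that $\max_i\|\nabla y_i(\Theta)\|\lesssim q^{3/2}\sqrt h$ outside an event of probability $\nu$. Put $Z_i=\Theta_i+y_i(\Theta)$. Then, outside an event of probability $n^C(e^{-q}+B\nu)$,*

$$\sup_x|d_b(x)-1/2|\lesssim\theta,\qquad\|PM_bP\|\lesssim\theta^2.$$

*Proof.* For $s\in\{1,1/2,\dots,b\}$, let $W_s=k_s-k_{2s}$. This function has integral zero, is bounded by $C/s$, is $C/s^2$-Lipschitz, and vanishes at distance greater than $2s$ from $0$. With $g_t=1_{[t,t+s)}-1_{[t+s,t+2s)}$, we have

$$k_s(x-x')=\frac1{s^2}\int_{\mathbb T}1_{[t,t+s)}(x)1_{[t,t+s)}(x')\,dt,\qquad W_s(x-x')=\frac1{4s^2}\int_{\mathbb T}g_t(x)g_t(x')\,dt.\tag{5.1}$$

We claim that for each $s$, outside an event of probability $n^C(e^{-q}+B\nu)$, the bound $\sup d_{2s}\le1$ implies

$$\sup_x|d_s-d_{2s}|\lesssim qh^{1/8},\qquad\|P(M_s-M_{2s})P\|\lesssim q^2h^{1/4}.\tag{5.2}$$

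We have $d_2\equiv1/2$ and $PM_2P=0$, and there are $O(\log n)=O(q^{1/4})$ scales. The lemma therefore follows from the claim by induction from coarse to fine scales. The hypothesis $\sup d_{2s}\le1$ persists because $\theta$ is small.

*Step 1: approximation by conditionally independent points.* Fix $s$ and put $\ell=sh^{-1/4}$. Take a standard Gaussian vector $G$ independent of $\Theta$, and set $\Xi=\Theta-\ell G\in\mathbb T^n$. Then $\Xi$ and $G$ are independent. Define

$$c_i=\Xi_i+E(y_i(\Theta)\mid\Xi),\qquad Z_i'=c_i+\ell G_i.$$

Apply Lemma 5.1 conditionally on $\Xi$, and average over $\Xi$. Outside an event of the permitted probability,

$$\max_i\operatorname{dist}(Z_i,Z_i')\lesssim sq^2h^{1/4},\qquad\max_i|G_i|\le\sqrt{2q}.\tag{5.3}$$

Regard points of $\mathbb T$ as periodic subsets of $\mathbb R$. If $\sup d_{2s}\le1$, every interval of length $t\ge s$ contains $O(nt)$ of the points $Z_j$. By (5.3) and the properties of $W_s$, replacing $Z$ by $Z'$ changes $d_s-d_{2s}$ uniformly by $O(q^2h^{1/4})$. The change in the symmetric matrix $M_s-M_{2s}$ has absolute row sums, and hence norm, of the same order. It remains to prove (5.2) for $Z'$.

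The same counting bound and (5.3) show that every interval of length $\ell$ contains $O(n\ell\sqrt q)$ of the centers $c_j$. This property depends only on $\Xi$, so we condition on a value of $\Xi$ that has it. The $Z_j'$ are now independent, and their wrapped normal densities $p_j$ satisfy

$$\sum_jp_j\lesssim n\sqrt q,\qquad\sum_j|p_j'|\lesssim\frac{n\sqrt q}{\ell},\qquad\int_{\mathbb T}|p_j'|\le\frac1\ell.\tag{5.4}$$

*Step 2: the density.* Since $\int W_s=0$, (5.4) shows that $n^{-1}\sum_jW_s(x-Z_j')$ has mean $O(s\sqrt q/\ell)=O(\sqrt q\,h^{1/4})$. Its summands are $O(1/(ns))$, and its variance is $O(\sqrt q/(ns))$.

As $ns\ge h^{-1/4}$, Bernstein's inequality bounds it by $Cqh^{1/8}$ with probability at least $1-2e^{-q}$. A union bound over a grid of mesh $n^{-3}$, with the Lipschitz bound for $W_s$, proves the first part of (5.2).

*Step 3: the matrix.* Write the vector $(g_t(Z_j'))_j$ as $\mu_t+\xi_t$, where $\mu_t$ is its mean. By (5.1), the matrix $M_s-M_{2s}$ computed from $Z'$ satisfies

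$$0\preceq M_s-M_{2s}\preceq\frac1{2ns^2}\int_{\mathbb T}(\mu_t\mu_t^T+\xi_t\xi_t^T)\,dt.$$

We have $|\mu_{tj}|\le s\int_t^{t+2s}|p_j'|$. Hence

$$\int_{\mathbb T}|\mu_{tj}|\,dt\lesssim s^2/\ell,\qquad\sum_j|\mu_{tj}|\lesssim ns^2\sqrt q/\ell.$$

Bounding row sums shows that the mean part has norm $O(\sqrt q\,s^2/\ell^2)=O(\sqrt{qh})$.

For $0\le t<2s$, let $E_t$ be the matrix with columns $\xi_{t+2sk}$, $0\le k<1/s$. Then

$$\int_{\mathbb T}\xi_t\xi_t^T\,dt=\int_0^{2s}E_tE_t^T\,dt.$$

The rows of $E_t$ are independent. Each is obtained by centering a signed coordinate vector, which records the cell of length $2s$ containing $Z_j'$.

Write $PE_t$ as the sum over $j$ of $Pe_j$ times the $j$th row. The summands have norm at most $2\sqrt h$. The two variance matrices have norms at most $1$ and, by (5.4), $Chns\sqrt q$. Thus, with probability at least $1-2ne^{-q}$,

$$\frac{\|PE_t\|^2}{ns}\lesssim\frac q{ns}+q^2h\lesssim q^2h^{1/4}.$$

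The left side is always at most $4n$. By Markov's inequality, outside an event of probability $2n^3e^{-q}$ the displayed bound fails for at most a fraction $n^{-2}$ of the offsets $t$. Averaging over $t$ proves the second part of (5.2). □

### 5.2 An Iteration with Smoothed Ranks

We first modify the extreme tails. Put $U_i=F(\varepsilon_i)$ and $J=f\circ F^{-1}$. By C2,

$$|J'(u)|\le A_0\log\{e/\min(u,1-u)\}.$$

So $J$ is bounded and has limits at $0$ and $1$. These limits vanish because $f$ is integrable. In particular, $J(e^{-q})\lesssim qe^{-q}$.

Replace $J$ by its linear interpolant on $[0,e^{-q}]$ and on $[1-e^{-q},1]$. Generate the errors from the same $U_i$, using the new quantile function $u\mapsto\int_{1/2}^u1/J$. With probability at least $1-2ne^{-q}$ no error changes. The constant $\gamma$ changes by $O(e^{-q})$, which has a negligible effect on (2.3). We may therefore assume that

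$$\|f\|_\infty\le C,\qquad\gamma\ge1/C,\qquad\log f\text{ is }\Lambda\text{-Lipschitz},\quad\Lambda=Cq.$$

Choose an odd $C^1$ function $\chi$ with $|\chi|\le1/\Lambda$, $|\chi'|\le1$, and $\chi(x)=x$ for $|x|\le1/(2\Lambda)$. For $U\in(0,1)^n$ and $v\in\mathcal L$, define

$$r_i=F^{-1}(U_i)-\chi(v_i),\qquad z_i=F(r_i),$$

$$d(x)=\frac1n\sum_jK_b(x-z_j),\qquad\rho_i=\int_{-\infty}^{z_i}d(x)\,dx.$$

The $\rho_i$ are smoothed ranks. Their Jacobian with respect to $z$ is

$$H=\operatorname{diag}(d(z_i))-N,\qquad N=\big(K_b(z_i-z_j)/n\big)_{i,j}.$$

The matrix $H$ is a graph Laplacian, and $N$ is positive semidefinite. Hence $H\succeq0$ and $\|H\|\le\sup d\le n$.

We iterate a linearized rank step of the kind used in [10]:

$$v^0=0,\qquad v^{k+1}=\Gamma(U,v^k),\qquad\Gamma(U,v)=v+\gamma^{-1}P\varphi(\rho).\tag{5.5}$$

Here $\varphi$ acts coordinatewise. The iteration is only a device for the proof.

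Call $(U,v)$ *regular* if the following hold, with suitable fixed constants:

- (a) $\Lambda\|v\|_\infty\le Cq^{3/2}\sqrt h\le1/2$;
- (b) $d\le2$ everywhere, and $|d-1|\le C\theta$ on $[b,1-b]$;
- (c) $\|(H-I)P\|\le C\theta$;
- (d) $\|P\operatorname{diag}(\varphi'(U_i)f(\varepsilon_i))P-\gamma P\|\le C\theta$.

By (b), an interval of length $t\ge b$ contains $O(nt)$ of the $z_j$. An open subinterval of $[0,1]$ of length $t$ contains at least $n(t-2b)/2$ of them.

At a regular pair,

$$\|\partial_v\Gamma\|_{\mathcal L\to\mathcal L}\lesssim\theta,\qquad\|\partial_U\Gamma-\gamma^{-1}P\operatorname{diag}(\varphi'(U_i))\|\lesssim\theta.\tag{5.6}$$

To see this, note that (a) and (b) give $|\rho_i-z_i|+|z_i-U_i|\lesssim\theta$. The commutator of $H$ and $\operatorname{diag}(\varphi'(z_i))$ has absolute row and column sums $O(b)$. Together with (c), this gives

$$P\operatorname{diag}(\varphi'(\rho_i))H=P\operatorname{diag}(\varphi'(U_i))+O(\theta).$$

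By (a), we also have

$$\partial_Uz=\operatorname{diag}\{f(r_i)/f(\varepsilon_i)\}=I+O(\theta),\qquad\partial_vz=-\operatorname{diag}(f(\varepsilon_i))+O(\theta).$$

The chain rule and (d) now prove (5.6).

Put $A=2\|\varphi'\|_\infty/\gamma$.

**Lemma 5.3.** *Let $V:(0,1)^n\to\mathcal L$ be $C^1$, with $V(\mathbf 1-U)=-V(U)$. Suppose that its Jacobian satisfies $\|V'\|\le B$ everywhere, where $B\ge1$, and that $\Pr(\|V'(U)\|>A)\le\nu$. Then $(U,V(U))$ is regular outside an event of probability $n^CB^2(e^{-q}+\nu)$.*

*Proof.* Symmetry gives $EV=0$. Since $V=PV$, we have $\|\nabla V_i\|\le\sqrt h\|V'\|$. Lemma 5.1, with $U_j=\Phi(G_j)$, gives $\|V\|_\infty\le4A\sqrt{qh}$ outside an event of probability $Cn(e^{-q}+B\nu)$. This proves (a).

Property (d) follows from the matrix Bernstein inequality with $R\lesssim h$ and $\varsigma^2\lesssim h$.

For (b) and (c), write $U_i=|\Theta_i|$, with $\Theta$ uniform on $[-1,1]^n$, which we identify with $\mathbb T^n$. Set

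$$y_i(\Theta)=\operatorname{sgn}(\Theta_i)(z_i-U_i).$$

The gradient of $z_i-U_i$ with respect to $U$ is

$$\{f(r_i)/f(\varepsilon_i)-1\}e_i-f(r_i)\chi'(V_i)\nabla V_i.$$

Moreover, $z_i-U_i\to0$ as $U_i\to0$ or $1$. Thus $y_i$ is continuous on the torus and $CB$-Lipschitz. Its gradient is $O(q^{3/2}\sqrt h)$ whenever (a) holds and $\|V'\|\le A$. Lemma 5.2 therefore applies, with $Z_i=\operatorname{sgn}(\Theta_i)z_i$.

We have $d(x)\le d_b(x)+d_b(-x)$, with equality on $[b,1-b]$. This proves (b).

For $w\in\mathcal L$,

$$w^TNw=\frac1{nb^2}\int_{\mathbb R}\Big(\sum_jw_j1_{[t,t+b)}(z_j)\Big)^2dt.$$

For $0\le t\le1-b$, the interval corresponds to two reflected arcs of $\mathbb T$. By (5.1), this range contributes at most $2w^TM_bw$.

The other contributing values of $t$ have measure at most $2b$. For each of them the sum has $O(nb)$ terms, each of size at most $\sqrt h\|w\|$. They therefore contribute $O(nbh)\|w\|^2$.

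It follows that $\|PNP\|\lesssim\theta^2$. Since $0\preceq N\preceq2I$, we get $\|NP\|\lesssim\theta$. Finally, only $O(nb)$ points lie outside $[b,1-b]$, so

$$\|(\operatorname{diag}(d(z_i))-I)P\|\lesssim\theta+\sqrt{nbh}\lesssim\theta.$$

This proves (c). □

### 5.3 From Smoothed Ranks to Exact Ranks

**Lemma 5.4.** *Suppose that $(U,v)$ is regular and $\|P\varphi(\rho)\|\lesssim b\sqrt n$. Then every minimizer of $D(\varepsilon-\cdot)$ on $\mathcal L$ lies within distance $\delta=h^{1/8}$ of $v$.*

*Proof.* By (a), $r=\varepsilon-v$. By convexity, it suffices to show that $D(r-w)>D(r)$ for all $w\in\mathcal L$ with $\|w\|=\delta$.

Relabel the observations so that $r_1\le\dots\le r_n$, and put $u_i=\varphi(i/(n+1))$. By (b), $|\rho_i-i/(n+1)|\lesssim b$. Hence $\|Pu\|\lesssim b\sqrt n$.

Let $r'=r-w$, $z_i'=F(r_i')$ and $\omega=z-z'$. Subtract $\min\varphi'$ times the Gini score from $\varphi$. What remains is nondecreasing, so the rearrangement inequality gives

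$$D(r')-\langle u,r'\rangle\ge\frac{\min\varphi'}{n+1}\sum_{i<j}(r_i'-r_j')_+\gtrsim\frac1n\sum_{l\ge1}T_l,\tag{5.7}$$

where $T_l=\sum_i(z_i'-z_{i+l}')_+$.

Extend $z$ and $z'$ by $0$ for $i\le0$ and by $1$ for $i>n$. This does not change $T_l$, and it extends $\omega$ by zeros. By (b), $z_{i+l}-z_i\lesssim l/n+b$ for all $i$. Put

$$e(l)=\sum_{i\in\mathbb Z}(\omega_{i+l}-\omega_i)^2.$$

*An upper bound for $e(l)$.* The function $\psi(x)=x|x|$ satisfies

$$(x-x')^2\le2|\psi(x)-\psi(x')|,\qquad(\psi(x)-\psi(x'))_+\le(x-x')_+(|x|+|x'|).$$

The sum $\sum_i\{\psi(\omega_{i+l})-\psi(\omega_i)\}$ is zero, so its positive and negative parts are equal. Hence

$$e(l)\le4\sum_i(\omega_{i+l}-\omega_i)_+(|\omega_{i+l}|+|\omega_i|).$$

Now

$$(\omega_{i+l}-\omega_i)_+\le(z_i'-z_{i+l}')_++(z_{i+l}-z_i).$$

Also $|\omega_i|\lesssim|w_i|$, so $\|\omega\|_\infty\lesssim\delta\sqrt h$ and $\|\omega\|_1\lesssim\delta\sqrt n$. Therefore

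$$e(l)\lesssim\delta\sqrt h\,T_l+(l/n+b)\,\delta\sqrt n.\tag{5.8}$$

*A lower bound for $e(l)$.* Since $\Lambda(|v_i|+|w_i|)\le1$, the mean value theorem and (d) give

$$\langle\omega,w\rangle\gtrsim\sum_if(\varepsilon_i)w_i^2\gtrsim\delta^2.$$

By (c), also $\langle\omega,Hw\rangle\gtrsim\delta^2$. As $0\preceq H\preceq2I$, the Cauchy–Schwarz inequality yields

$$\delta^2\lesssim\langle\omega,H\omega\rangle\le\frac1{nb}\sum_{l\le Cnb}e(l).$$

Thus $e(l_0)\gtrsim\delta^2$ for some $l_0\le Cnb$. The triangle inequality gives $e(l_0)\le2e(l)+2e(l+l_0)$. Consequently,

$$\sum_{l\le2k}e(l)\gtrsim k\delta^2\qquad(k\ge l_0).\tag{5.9}$$

*Conclusion.* Take $k=\lfloor c_1\delta\sqrt n\rfloor$, with $c_1$ a small constant. Since $\delta\sqrt n\ge h^{-3/8}$, we have $k\ge Cnb$ when $h$ is small.

Sum (5.8) over $l\le2k$. Its last terms total $O(c_1k\delta^2)$ and can be absorbed in (5.9). We obtain $\sum_lT_l\gtrsim\delta^2\sqrt{n/h}$. By (5.7), for some constant $c_2>0$,

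$$D(r-w)-D(r)\ge\frac{c_2\delta^2}{\sqrt{nh}}-C\delta b\sqrt n=\frac{\delta}{\sqrt{nh}}\big(c_2h^{1/8}-Cnb\sqrt h\big).$$

This is positive because $nb\sqrt h<2h^{1/4}$. □

### 5.4 Proofs of the Main Results

**Proof of Theorem 2.1.** Run (5.5) up to step $k_*+1$, where $k_*=\lceil2\log_2n\rceil$.

By C1 and C3, each iterate changes sign under $U\mapsto\mathbf 1-U$. The partial derivatives of $\Gamma$ always have norm $O(n)$. Hence all these iterates are $B$-Lipschitz with $B=\exp(C\log^2n)$.

Let $\nu_k=\Pr(\|(v^k)'\|>A)$, so that $\nu_0=0$. If $(U,v^k)$ is regular and $\|(v^k)'\|\le A$, then (5.6) gives

$$\big\|(v^{k+1})'-\gamma^{-1}P\operatorname{diag}(\varphi'(U_i))\big\|\lesssim\theta.\tag{5.10}$$

In particular, $\|(v^{k+1})'\|\le A$. The constants here do not depend on $k$.

By Lemma 5.3, $\nu_{k+1}\le B^3(e^{-q}+\nu_k)$. Thus each $\nu_k$ is at most $\exp(C\log^3n-q)$, and so is the probability that (5.10) fails. We call probabilities of this form *negligible*. The class is unchanged by multiplication by a fixed power of $nB$.

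We next prove convergence of the iteration. For $k\ge1$,

$$v^{k+1}-v^k=\int_0^1\partial_v\Gamma\big(U,(1-t)v^{k-1}+tv^k\big)\,dt\;(v^k-v^{k-1}).$$

For each $t$, Lemma 5.3 applies to the convex combination, with $\nu=\nu_{k-1}+\nu_k$. The integrand therefore has norm at most $1/4$ on $\mathcal L$, except with negligible probability, and its norm is always $O(n)$. By Fubini's theorem and Markov's inequality, the integral has norm at most $1/2$, except with negligible probability.

Since $\|v^1\|\lesssim\sqrt n$, it follows that at $v^{k_*}$

$$\|P\varphi(\rho)\|=\gamma\|v^{k_*+1}-v^{k_*}\|\lesssim n^{-3/2}.$$

Lemmas 5.3 and 5.4 now show that, except with negligible probability, every minimizer satisfies

$$\|X(\widehat\beta-\beta)-v^{k_*}\|\le h^{1/8}.\tag{5.11}$$

Finally, consider

$$g(U)=\langle a,\,v^{k_*}-\gamma^{-1}P\varphi(U)\rangle.$$

It has mean zero by symmetry and is $CB$-Lipschitz. By (5.10), its gradient is $O(\theta)$ except with negligible probability. Lemma 5.1 gives

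$$|g(U)|\lesssim\theta\sqrt q=q^2h^{1/8},$$

again except with negligible probability.

Combine this with (5.11) and the identity $\langle a,X(\widehat\beta-\beta)\rangle=\lambda^T(\widehat\beta-\beta)/\kappa_\lambda$ to obtain (2.3). Since $q\ge(\log n)^4$ and $n$ is large, the total failure probability is at most $e^{-q/2}$. □

**Proof of Corollary 2.2.** Take $q=(\log n)^4$. If $q^2h^{1/8}>c$, the bound is trivial.

Otherwise apply Theorem 2.1. The linear term in (2.3) is a sum of independent centered variables with total variance $\tau^2$, and $\sum|a_i|^3\le\sqrt h$. The Berry–Esseen theorem gives the first assertion.

The standardized least squares error is $\sum a_i\varepsilon_i$, which converges in law to $N(0,\sigma^2)$ when $h\to0$. For the Gini score, $\tau^{-2}=12(\int f^2)^2$. The lower bound $108/125$ is the inequality of Hodges and Lehmann [6]. □

**Proof of Theorem 3.1.** For a uniform variable $U_1$, we have $Ee^{x(U_1-1/2)}\le e^{x^2/24}$. So the linear term in (2.3) exceeds $\tau x$ in absolute value with probability at most $2e^{-x^2/2}$.

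With $q=(\log n)^4$, the remainder in (2.3) is $o(1)$ simultaneously for any $2n$ fixed contrasts, with probability tending to one. Taking the nonzero rows of $X$ as contrasts gives

$$\|X(\widehat\beta-\beta)\|_\infty=O_P(\sqrt{h\log n}).$$

The kernel $K_t$ is $t^{-2}$-Lipschitz. Therefore $n^{-2}\sum K_t(\widehat r_i-\widehat r_j)$ differs from $n^{-2}\sum K_t(\varepsilon_i-\varepsilon_j)$ by $O_P(h^{1/4}\sqrt{\log n})=o_P(1)$.

Since $t\to0$ and $nt\to\infty$, the latter average has mean tending to $\int f^2$ and variance $O(1/n+1/(n^2t))$. Hence $\widehat\tau\to\tau$ in probability, and Corollary 2.2 gives the normal limit.

Now use the coordinate contrasts and a union bound. With probability tending to one,

$$\max_j\frac{|\widehat\beta_j-\beta_j|}{\tau\kappa_j}\le\Big(1+\frac\eta2\Big)\sqrt{2\log p},$$

and, if $\mathcal A$ is not empty,

$$\max_{j\in\mathcal A}\frac{|\widehat\beta_j-\beta_j|}{\tau\kappa_j}\le\sqrt{2\log|\mathcal A|}+\frac\eta2\sqrt{2\log p}.$$

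The first inequality excludes the inactive predictors, and the second retains the active ones. □

**Proof of Proposition 4.1.** For large $N$,

$$\Pr(\varepsilon_1>4n)=\{2\log(e+4n)\}^{-1}\ge N^{-3/2}.$$

There are $N^{2N}$ groups. So, with probability tending to one, some group has all its errors above $4n$, while more than three quarters of all errors lie in $[-n,n]$.

On this event $\widehat v=X(\widehat\beta-\beta)$ satisfies $\|\widehat v\|_\infty>n$. Otherwise, every residual in that group would exceed more than three quarters of all residuals. Lowering the residuals of the group by a small common amount would then decrease the Gini loss, contradicting optimality.

Give the groups independent random signs, and let $a_0$ be the unit vector equal to the corresponding $\pm n^{-1/2}$ on each group. Condition on the data and on all signs except that of a group attaining $\|\widehat v\|_\infty$. At least one of the two values of that sign gives

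$$|\langle a_0,\widehat v\rangle|\ge Nn^{-1/2}\|\widehat v\|_\infty\ge\sqrt n.$$

By averaging, some deterministic choice of signs satisfies this with probability at least $1/2-o(1)$. Take $\lambda=X^Ta_0$. Then $\lambda^T(\widehat\beta-\beta)=\langle a_0,\widehat v\rangle$ and $0<\kappa_\lambda=\|Pa_0\|\le1$. □

## References

[1] Chernoff, H., Savage, I.R. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 29: 972–994 (1958)

[2] El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, 110: 14557–14562 (2013)

[3] Fan, J., Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B*, 70: 849–911 (2008)

[4] Gastwirth, J.L., Wolff, S.S. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.*, 39: 2128–2130 (1968)

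[5] Heiler, S., Willers, R. Asymptotic normality of R-estimates in the linear model. *Statistics*, 19: 173–184 (1988)

[6] Hodges, J.L., Lehmann, E.L. The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.*, 27: 324–335 (1956)

[7] Huber, P.J. Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, 1: 799–821 (1973)

[8] Jaeckel, L.A. Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, 43: 1449–1458 (1972)

[9] Jurečková, J. Nonparametric estimate of regression coefficients. *Ann. Math. Statist.*, 42: 1328–1338 (1971)

[10] Kraft, C.H., van Eeden, C. Linearized rank estimates and signed-rank estimates for the general linear hypothesis. *Ann. Math. Statist.*, 43: 42–57 (1972)

[11] Lei, L., Bickel, P.J., El Karoui, N. Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields*, 172: 983–1079 (2018)

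[12] Mammen, E. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.*, 17: 382–400 (1989)

[13] Olkin, I., Yitzhaki, S. Gini regression analysis. *Internat. Statist. Rev.*, 60: 185–196 (1992)

[14] Pisier, G. Probabilistic methods in the geometry of Banach spaces. In: *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, Berlin, 167–241, 1986

[15] Portnoy, S. Asymptotic behavior of M estimators of p regression parameters when p²/n is large; II. Normal approximation. *Ann. Statist.*, 13: 1403–1417 (1985)

[16] Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12: 389–434 (2012)

[17] Tu, J., Wu, S., Zhang, Y., Zhou, W.-X. Generalized rank regression. arXiv:2605.23318 (2026)

[18] Yohai, V.J., Maronna, R.A. Asymptotic behavior of M-estimators for the linear model. *Ann. Statist.*, 7: 258–268 (1979)

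[19] Zhang, J., Liu, X., Zhang, R., Wang, H. Gini correlation for feature screening. *Acta Math. Appl. Sin. Engl. Ser.*, 37: 590–601 (2021)
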